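# Large Step Sizes in Continuous-Time LMS Tracking of Two-Time-Scale Markov Chains: A Roughness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—A continuous-time least-mean-squares (LMS) algorithm has no stability limit on its step size $\mu$. We ask whether a large step size lets it follow a parameter driven by a two-time-scale Markov chain whose fast rates have order $1/\varepsilon$. The parameter has dimension at least two, and the observations are noise free. The regressor is stationary, independent of the chain, bounded, and bounded away from zero. It has a roughness index $H$, defined by a moment bound on its increments and a matching excitation condition. If $H\ge1/2$, no step size makes the mean-square parameter error small. If $H<1/2$, the error tends to zero exactly when $\varepsilon\mu^{1-2H}\to\infty$, and the least error in tracking the aggregated parameter has order $\varepsilon^{(1-2H)/(2-2H)}$. If $H<1/2$ and the regressor is locally a fractional Brownian motion, we also find the limit filter, exact error constants, and the optimal step size for the aggregated parameter.

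**Index Terms**—Adaptive filtering, fractional Brownian motion, large step size, two-time-scale Markov chain.

## I. INTRODUCTION

We study a continuous-time LMS algorithm that tracks a parameter driven by a finite-state Markov chain. The chain moves at rates of order $1/\varepsilon$ inside groups of states, and at rates of order one between groups. Yin, Zhang, Moore, and Liu [1] analyzed this model with the step size $\mu$ fixed. They proved that, as $\varepsilon\to0$, the algorithm responds only to the group averages of the parameter. In continuous time, however, the error equation is nonexpansive for every $\mu$. Can one follow the fast chain simply by increasing the step size?

Most tracking theory treats small step sizes and slow parameters. See [2] for general algorithms, [3] for Markovian parameters, and [4] for recent work with momentum. For arbitrary step sizes, exponential stability under persistent excitation goes back to [5], [6], with a guaranteed rate of order $1/\mu$ for large $\mu$. Chitour, Mason, and Prandi [7] proved that this order is sharp in the worst case, and they found the order of the worst $L_2$ gain. These worst-case results do not say whether a large step size helps or hurts for a given random regressor. We know of no earlier answer to that question.

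We answer it for a parameter of dimension at least two, noise-free observations, and regressors of roughness index $H$ in the sense of A1) and A2) below. The memory of the algorithm turns out to have length of order $\mu^{2H-1}$. The worst-case order of [7] corresponds to $H=1$, and the dependence on $\mu$ reverses at $H=1/2$. Thus the fast chain can be tracked if and only if the regressor is rougher than Brownian motion. The step size must then be much larger than $\varepsilon^{-1/(1-2H)}$, far above the switching rate. For locally fractional regressors with $H<1/2$, we also show that the scalar observation acts as a vector observation with an explicit gain matrix.

A heuristic explains the exponent. The algorithm projects its error onto the hyperplane orthogonal to the regressor about once every $1/\mu$ units of time. Successive hyperplanes differ by an angle of order $\mu^{-H}$, so each projection removes a fraction $\mu^{-2H}$ of the squared error. For smooth paths, this is the mechanism of the moving quantum Zeno effect [8].

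The proofs borrow conditional excitation from [9], state aggregation from [10], and repeated bisection of an almost multiplicative family from rough path theory [11]. Roughness has served as a nondegeneracy condition in a different problem in [12].

Section II states the model. Section III bounds the errors from both sides, and Section IV gives the limit filter and the constants. Examples and further remarks occupy Sections V and VI, and the proofs are in the Appendix. We write $z'$ for the transpose, $z^*$ for the conjugate transpose, $|z|$ for the Euclidean or Frobenius norm, and $\|z\|_p=(E|z|^p)^{1/p}$. The positive constants $K$ and $c$ may change from line to line but do not depend on $\mu$ or $\varepsilon$. The relation $A\asymp B$ means $cB\le A\le KB$.

## II. FORMULATION AND ASSUMPTIONS

Let $\varphi(t),\theta(t)\in\mathbb R^r$, where $r\ge2$ and $t\in\mathbb R$. The observation and the algorithm are

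$$y(t)=\varphi'(t)\theta(t)+e(t),\qquad \dot\Theta(t)=\mu\varphi(t)\big(y(t)-\varphi'(t)\Theta(t)\big).\tag{1}$$

We take $e=0$, except in Remark 3.5.

Let $\alpha^\varepsilon(\cdot)$ be a stationary Markov chain on a finite set $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_l$, with generator

$$Q^\varepsilon=\varepsilon^{-1}\widetilde Q+\widehat Q,\qquad \widetilde Q=\operatorname{diag}(\widetilde Q^1,\dots,\widetilde Q^l).$$

Here $\widehat Q$ is a generator, and each $\widetilde Q^i$ is an irreducible generator with stationary distribution $\nu^i$. Let $\Pi$ replace a function on $\mathcal M$ by its $\nu^i$-average on each $\mathcal M_i$. The aggregated generator is $\overline Q=\Pi\widehat Q\Pi$, regarded as acting on functions of the group index.

Given $\vartheta:\mathcal M\to\mathbb R^r$, put $\overline\vartheta=\Pi\vartheta$ and $\widetilde\vartheta=\vartheta-\overline\vartheta$. Evaluating these functions at $\alpha^\varepsilon(t)$ gives the parameter $\theta(t)$, the aggregated parameter $\overline\theta(t)$, and their difference $\widetilde\theta(t)$. Also put

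$$n(t)=\varphi(t)/|\varphi(t)|,\qquad P(t)=I-n(t)n'(t).$$

**A0)** $\overline Q$ is irreducible, $\overline\vartheta$ is not constant, and $\widetilde\vartheta\not\equiv0$.

**A1)** The process $\varphi$ is measurable, stationary, and independent of $\alpha^\varepsilon$. Its law does not depend on $\mu$ or $\varepsilon$. There are constants $0<\kappa_0\le\kappa_1$ and $H\in(0,1]$ such that

$$\kappa_0\le|\varphi(t)|\le\kappa_1,\qquad \|\varphi(t)-\varphi(0)\|_4\le K|t|^H.$$

**A2)** Let $\mathcal F_t$ be generated by $\{\varphi(u):u\le t\}$. If $H<1$, then for all $0<\delta\le1$,

$$E\Big[\frac1\delta\int_t^{t+\delta}\varphi(u)\varphi'(u)\,du\,\Big|\,\mathcal F_t\Big]\ge c\,\delta^{2H}I.\tag{2}$$

If $H=1$, then (2) holds for some $\delta>0$.

**A3)** For some $\tau>0$ and some $a$ in the span of the differences $\overline\vartheta(j)-\overline\vartheta(i)$, we have $|P(\tau)a|\ne|P(0)a|$ with positive probability.

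*Remark 2.1:* A1) limits the motion of the regressor over a time $\delta$ to order $\delta^H$. For $H<1$, A2) says that this order is attained in every direction orthogonal to the regressor. Condition A3) is used only to prove that the error diverges when $H>1/2$.

Let $\Phi(t,s)$ be the transition matrix of $\dot x=-\mu\varphi\varphi'x$. For $s\ge0$, define

$$X(s)=\Phi(0,-s),\qquad k(s)=-\dot X(s)=\mu X(s)\varphi(-s)\varphi'(-s),$$

and set both equal to zero for $s<0$. By Lemma 3.1, equation (1) has a stationary solution, with

$$\Theta(0)=\int_0^\infty k(s)\theta(-s)\,ds.\tag{3}$$

Every solution with a fixed initial value approaches it in mean square. We study

$$R=E|\Theta(0)-\theta(0)|^2,\qquad \overline R=E|\Theta(0)-\overline\theta(0)|^2.$$

Throughout, $\lambda=\mu^{1-2H}$.

## III. TRACKING ERRORS AT ALL STEP SIZES

### A. Preliminary Results

The first lemma shows that the memory of the algorithm has length $1/\lambda$.

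**Lemma 3.1:** Assume A1) and A2). For every $\mu>0$, $E|X(s)|^2$ decays exponentially in $s$. For each fixed $a\ne0$ and all $\mu\ge1$, $s\ge0$, and $\delta>0$,

$$E|X(s)|^2\le Ke^{-c\lambda s},\tag{4}$$

$$E\int_0^\delta|X(s)a|^2ds\ge c\min\{\delta,1/\lambda\}.\tag{5}$$

Let $\overline\alpha$ be the stationary chain generated by $\overline Q$, with distribution $\overline\pi$. Let $\widetilde\alpha$ be the stationary chain generated by $\widetilde Q$ with distribution $\pi=(\overline\pi_1\nu^1,\dots,\overline\pi_l\nu^l)$. Define

$$\overline J=\sum_{i,j}\overline\pi_i\overline Q_{ij}\,[\overline\vartheta(j)-\overline\vartheta(i)][\overline\vartheta(j)-\overline\vartheta(i)]',$$

and define $\widetilde J$ in the same way from $\pi$, $\widetilde Q$, and $\widetilde\vartheta$. Both matrices are nonzero by A0).

For functions of time, write $\widehat f(\omega)=\int e^{-\mathrm i\omega s}f(s)\,ds$. A spectral density means this transform of a covariance function. Let $\overline S$ and $\widetilde S$ be the spectral densities of $\overline\vartheta(\overline\alpha(\cdot))$ and $\widetilde\vartheta(\widetilde\alpha(\cdot))$. Put

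$$L=\frac1{2\pi}E\int\omega^2\operatorname{tr}\big(\widehat X\,\overline S(\omega)\widehat X^*\big)\,d\omega,$$

$$F=\frac\varepsilon{2\pi}E\int\omega^2\operatorname{tr}\big(\widehat X\,\widetilde S(\varepsilon\omega)\widehat X^*\big)\,d\omega,\qquad G=\frac\varepsilon{2\pi}E\int\operatorname{tr}\big(\widehat k\,\widetilde S(\varepsilon\omega)\widehat k^*\big)\,d\omega.$$

The quantity $L$ is the noise-free tracking error of the limit algorithm in [1, eq. (6)].

**Lemma 3.2:** Assume A0)–A2). Then

$$\overline S(\omega)\asymp\frac{\overline J}{1+\omega^2},\qquad \widetilde S(\omega)\asymp\frac{\widetilde J}{1+\omega^2},\tag{6}$$

and $\omega^2\overline S(\omega)\to\overline J$, $\omega^2\widetilde S(\omega)\to\widetilde J$ as $|\omega|\to\infty$. Uniformly in $\mu>0$,

$$R=(1+O(\sqrt\varepsilon))(L+F),\qquad \overline R=(1+O(\sqrt\varepsilon))(L+G)+|E\widetilde\theta(0)|^2,\tag{7}$$

where $|E\widetilde\theta(0)|=O(\varepsilon)$.

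Fix $\varepsilon_0\le1$ so that the factors $1+O(\sqrt\varepsilon)$ lie in $[1/2,2]$ for $\varepsilon\le\varepsilon_0$. From now on, $0<\varepsilon\le\varepsilon_0$.

### B. Two-Sided Bounds

**Theorem 3.3:** Assume A0)–A2), and also A3) if $H>1/2$. If $H\ne1/2$, then, uniformly in $\mu\ge1$ and $\varepsilon$,

$$R\asymp\mu^{2H-1}+\min\{1,\ \mu^{2H-1}/\varepsilon\},\tag{8}$$

$$\overline R\asymp\mu^{2H-1}+\min\{1,\ \mu\varepsilon\}.\tag{9}$$

If $H=1/2$, the lower bounds hold as stated, and the upper bounds hold with an extra factor $1+\log\mu$.

For $H>1/2$, the error therefore diverges as $\mu\to\infty$, although the parameter takes finitely many values and there is no noise.

**Corollary 3.4:** Assume A0)–A2).

- If $H\ge1/2$, then $R\ge c$ and $\overline R\ge c$ for all $\mu>0$ and all $\varepsilon\le\varepsilon_0$.
- If $H<1/2$, then $R\to0$ along a sequence $(\mu,\varepsilon)$ if and only if $\varepsilon\mu^{1-2H}\to\infty$.
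- If $H<1/2$, then $\overline R\to0$ if and only if $\mu\to\infty$ and $\mu\varepsilon\to0$. Moreover, $\inf_{\mu>0}\overline R\asymp\varepsilon^{(1-2H)/(2-2H)}$.

*Remark 3.5:* Suppose that $e$ is stationary, centered, and independent of $(\varphi,\alpha^\varepsilon)$, with spectral density at most $N_0$. It adds the orthogonal term $\mu\int_0^\infty X(s)\varphi(-s)e(-s)\,ds$ to (3). By (19) in the Appendix, this term has mean square at most $r\mu N_0/2$. Hence all lower bounds persist, and (9) is unchanged if $N_0=O(\varepsilon)$. The criterion for $R\to0$ is unchanged if $\mu N_0\to0$.

## IV. LIMIT FILTER AND EXACT RATES

In this section, $H<1/2$. Let $W$ be a vector of independent fractional Brownian motions with $EW_i^2(t)=|t|^{2H}$. We require the regressor to resemble $W$ locally.

**A4)** There is a bounded measurable matrix process $\sigma$ such that $(\varphi,\sigma)$ is stationary and independent of $\alpha^\varepsilon$, with the following property. Put $b_h(u)=h^{-H}(\varphi(hu)-\varphi(0))$ for $u\ge0$. As $h\to0$, the finite-dimensional distributions of $(\varphi(0),\sigma(0),b_h)$ converge to those of $(\varphi(0),\sigma(0),\sigma(0)W)$, where $W$ is independent of $(\varphi(0),\sigma(0))$.

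With $\Gamma$ the gamma function, define

$$B(t)=H\,\Gamma(2H)\,|\varphi(t)|^{-4H}P(t)\sigma(t)\sigma'(t)P(t).$$

When $B$, $P$, or $n$ has no argument, it is evaluated at time zero.

**Theorem 4.1:** Assume A1), A2), and A4), with $H<1/2$. Then $B\ge cP$ almost surely, and

$$E\int_0^\infty\big|X(s/\lambda)-e^{-sB}P\big|^2ds\to0\quad\text{as }\mu\to\infty.\tag{10}$$

Thus the algorithm has gain matrix $\lambda B$ in the directions that the current observation does not see. Let $B^+$ be the pseudoinverse of $B$, let $\Sigma=\widetilde S(0)$, and put

$$C_0=\tfrac12E\operatorname{tr}(B^+\widetilde J),\qquad C_1=\tfrac12E\operatorname{tr}(B^+\overline J),\qquad C_2=\tfrac r2E[\varphi'(0)\Sigma\varphi(0)].$$

**Theorem 4.2:** Assume A0)–A2) and A4), with $H<1/2$. Define

$$\Theta^\circ=nn'\theta(0)+\int_0^\infty\lambda Be^{-\lambda sB}\theta(-s)\,ds.$$

If $\mu\varepsilon\to\infty$, then $E|\Theta(0)-\Theta^\circ|^2=o(R)$. In addition:

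- If $\mu\varepsilon\to\infty$ and $\varepsilon\lambda\to0$, then $\Theta(0)-\overline\theta(0)-nn'\widetilde\theta(0)\to0$ in mean square.
- If $\varepsilon\to0$ and $\varepsilon\lambda\to\infty$, then $R\sim C_0\,\mu^{2H-1}/\varepsilon$.

**Theorem 4.3:** Under the same assumptions, if $\mu\to\infty$ and $\mu\varepsilon\to0$, then

$$\overline R\sim C_1\mu^{2H-1}+C_2\,\mu\varepsilon.\tag{11}$$

As $\varepsilon\to0$, an asymptotically optimal step size and the least error are

$$\mu_\varepsilon=\Big(\frac{(1-2H)C_1}{C_2\,\varepsilon}\Big)^{1/(2-2H)},\qquad \inf_{\mu>0}\overline R\sim\frac{2-2H}{1-2H}\,C_2\,\mu_\varepsilon\varepsilon.$$

Under these assumptions, the algorithm has three regimes.

| Step size | What $\Theta$ follows in mean square |
|---|---|
| $1\ll\mu\ll\varepsilon^{-1}$ | the aggregated parameter $\overline\theta$ |
| $\varepsilon^{-1}\ll\mu\ll\varepsilon^{-1/(1-2H)}$ | the point nearest to $\overline\theta$ that fits the current observation |
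| $\mu\gg\varepsilon^{-1/(1-2H)}$ | the true parameter $\theta$ |

## V. EXAMPLES

### A. A Carrier With Phase Noise

Let $r=2$, $0<H<1$, and

$$\varphi(t)=\big(\cos(U+W(t)),\ \sin(U+W(t))\big)',$$

where $W$ is scalar and $U$ is an independent uniform phase. This process is stationary and satisfies A1).

Use the moving-average representation of $W$ [13]. Given $U$ and the driving noise up to time zero, $W(s)$ is Gaussian with variance $v=c_Hs^{2H}$ for some $c_H>0$. The conditional mean of $(a'\varphi(s))^2$ is therefore at least $|a|^2(1-e^{-2v})/2$, which gives A2). Condition A3) holds because $(\varphi(0),\varphi(\tau))$ has full support on the product of two circles. Condition A4) holds with $\sigma$ the unit tangent vector. For $H<1/2$, we obtain $B=H\Gamma(2H)P$ and

$$C_0=\frac{\operatorname{tr}\widetilde J}{4H\Gamma(2H)},\qquad C_1=\frac{\operatorname{tr}\overline J}{4H\Gamma(2H)},\qquad C_2=\frac{\operatorname{tr}\Sigma}2.$$

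Take the four-state chain of [1, Sec. V-A], with $\vartheta(j)=(j,0)'$. Its fast rates are $2,1$ in the first group and $3,4$ in the second, and its aggregated rates are $2,3$. Hence

$$\operatorname{tr}\widetilde J=\tfrac{76}{35},\qquad \operatorname{tr}\overline J=\tfrac{12}5\big(\tfrac{37}{21}\big)^2,\qquad \operatorname{tr}\Sigma=\tfrac4{45}+\tfrac{48}{1715}.$$

For $H=1/4$, Theorem 4.3 gives $\mu_\varepsilon\approx10.9\,\varepsilon^{-2/3}$ and a least error of about $1.91\,\varepsilon^{1/3}$. Tracking the true parameter requires $\mu\gg\varepsilon^{-2}$, and then $R\approx1.23/(\varepsilon\sqrt\mu)$.

### B. Regressors of Any Dimension

Let $\Lambda(x)$ be the distance from $x$ to $2\mathbb Z$. Take $U_j$ uniform on $[0,2]$, independent of each other and of $W$, and put

$$\varphi(t)=\big(1,\ \Lambda(U_1+W_1(t)),\dots,\Lambda(U_{r-1}+W_{r-1}(t))\big)'.$$

Under the same conditioning, the last $r-1$ components of $\varphi(s)$ are independent, with variances at least $cs^{2H}$ for $s\le1$. Thus $a'\varphi(s)$ has conditional variance at least $cs^{2H}\sum_{j\ge2}a_j^2$. If $|a|=1$ and this sum is small, then $|a'\varphi(s)|\ge1/2$. This proves A2).

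Conditions A1) and A3) follow as before. Condition A4) holds with $\sigma$ consisting of a zero row above the diagonal matrix of the slopes of $\Lambda$. So the assumptions can be met for every $r\ge2$ and $H\in(0,1)$.

## VI. FURTHER DISCUSSIONS

A physical regressor is rough only down to some time scale. The proof of (4) for $H<1$ uses (2) only at $\delta=1/\mu$. The bounds $R\le K/(\varepsilon\lambda)$ and $\overline R\le K(1/\lambda+\mu\varepsilon)$ therefore need excitation at that one scale only.

Some points remain open. We have not decided whether the logarithm at $H=1/2$ is necessary. We have not found exact constants for $H\ge1/2$, or in the transition region $\mu\varepsilon\asymp1$. Regressors that are unbounded or that approach zero are not covered.

## APPENDIX

Put $h=1/\mu$, so that $\lambda h=h^{2H}$. Every solution of $\dot x=-\mu\varphi\varphi'x$ satisfies

$$|x(s)|^2-|x(t)|^2=2\mu\int_s^t(\varphi'(v)x(v))^2dv.\tag{12}$$

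Hence $\Phi(t,s)$ is a contraction for $s\le t$. Its transpose is the transition matrix from $-t$ to $-s$ for the regressor $\psi(u)=\varphi(-u)$, which also satisfies A1). Define

$$\Psi(t,s)=P(t)\Phi(t,s)P(s),\qquad D(t,s)=\Psi(t,s)-P(t)P(s),\qquad d(\delta)=\|D(\delta,0)\|_2.$$

We often use $\|P(t)n(s)\|_4\le\|n(t)-n(s)\|_4\le K|t-s|^H$.

**Lemma A.1:** Assume A1), and let $\mu\ge1$ and $s\le u\le t$. Then

$$\|n'(t)\Phi(t,s)P(s)\|_4+\|P(t)\Phi(t,s)n(s)\|_4\le Kh^H,\tag{13}$$

$$\|n'(t)\Phi(t,s)\|_4+\|\Phi(t,s)n(s)\|_4\le K\big(h^H+e^{-c\mu(t-s)}\big),\tag{14}$$

$$\|\Psi(t,s)-\Psi(t,u)\Psi(u,s)\|_2\le Kh^{2H}.\tag{15}$$

For $0<\delta\le1$,

$$d(\delta)\le\begin{cases}K\lambda\delta,&H<1/2,\\ K\delta(1+\log\mu),&H=1/2,\\ K(\lambda\delta+\delta^{2H}),&H>1/2.\end{cases}\tag{16}$$

*Proof:* Let $x$ be a solution with $|x(s)|\le1$. Keep $t$ fixed and put $z(v)=\varphi'(t)x(v)$. Then $\big|\dot z+\mu|\varphi(t)|^2z\big|\le K\mu|\varphi(v)-\varphi(t)|$, so

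$$|z(t)|\le e^{-\kappa_0^2\mu(t-s)}|z(s)|+K\mu\int_s^te^{-\kappa_0^2\mu(t-v)}|\varphi(v)-\varphi(t)|\,dv.$$

The last term has $L^4$ norm at most $Kh^H$. If $x(s)\perp\varphi(s)$, then $|z(s)|\le|\varphi(t)-\varphi(s)|$, and the first term obeys the same bound. This bounds the first terms of (13) and (14). Time reversal bounds the second terms.

The matrix in (15) equals $P(t)\Phi(t,u)n(u)\,n'(u)\Phi(u,s)P(s)$. Thus (15) follows from (13).

For $\delta\le h$, the identity

$$D(t,s)=-\mu\int_s^tP(t)[\varphi(v)-\varphi(t)]\,\varphi'(v)\Phi(v,s)P(s)\,dv\tag{17}$$

and (13) give $d(\delta)\le K\lambda\delta$. For longer intervals, write

$$\begin{aligned}D(t,s)={}&D(t,u)\Psi(u,s)+P(t)P(u)D(u,s)\\&+[\Psi(t,s)-\Psi(t,u)\Psi(u,s)]-P(t)n(u)n'(u)P(s).\end{aligned}$$

Therefore $d(\delta)\le2d(\delta/2)+K\delta^{2H}$ for $\delta>h$. Iteration gives

$$d(\delta)\le K\lambda\delta+K\delta\sum_{j\ge0:\ 2^{-j}\delta>h}(2^{-j}\delta)^{2H-1},$$

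which implies (16). □

**Proof of Lemma 3.1:** Let $x$ be a solution with deterministic $x(0)$, and put $\rho=\varphi'x$. For $v\ge t\ge0$,

$$\varphi'(v)x(t)=\rho(v)+\mu\int_t^v\varphi'(v)\varphi(u)\rho(u)\,du.$$

Hence $\int_t^{t+\delta}(\varphi'(v)x(t))^2dv\le(1+\kappa_1^2\mu\delta)^2\int_t^{t+\delta}\rho^2dv$. By (2) and (12),

$$E[|x(t+\delta)|^2\mid\mathcal F_t]\le\Big(1-\frac{2c\mu\delta^{1+2H}}{(1+\kappa_1^2\mu\delta)^2}\Big)|x(t)|^2.$$

Iteration gives exponential decay for each $\mu$. To obtain (4), take $\delta=h$ if $H<1$, and take the fixed $\delta$ of A2) if $H=1$.

Next, (12) and (13) show that $|P(-s)a|^2-|X(s)P(-s)a|^2$ is nonnegative and has mean at most $K\lambda s$. Together with (14), this gives

$$\big\|\,|X(s)a|-|P(-s)a|\,\big\|_2\le K\big(\sqrt{\lambda s}+h^H+e^{-c\mu s}\big).\tag{18}$$

Given $\gamma>0$, we can choose positive $s_0,s_1,\mu_0$ so that the right side is at most $\gamma$ whenever $\mu\ge\mu_0$ and $s\in I_\mu=[s_0h,\ s_1/\lambda]$.

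By A2), $E\varphi(0)\varphi'(0)$ is positive definite. Since $r\ge2$, it follows that $\|Pa\|_2>0$. Take $\gamma=\|Pa\|_2/2$ and $\delta_1=\min\{\delta,s_1/\lambda\}$. If $\mu\ge\mu_0$ and $\delta_1\ge2s_0h$, integration over $[\delta_1/2,\delta_1]$ proves (5). Otherwise $\delta_1\le Kh$, and (5) follows because $|X(s)a|\ge|a|/2$ for $0\le s\le h/(2\kappa_1^2)$. □

Since $\frac d{ds}|X|^2=-2\mu|X\psi|^2$ and $X(s)\to0$ almost surely, we also have

$$2\mu\int_0^\infty|X(s)\psi(s)|^2ds=r,\qquad \int_0^\infty|k(s)|^2ds\le K\mu,\qquad \widehat k=I-\mathrm i\omega\widehat X.\tag{19}$$

**Proof of Lemma 3.2:** Let $\pi^\varepsilon$ be the stationary distribution of $Q^\varepsilon$. The equation $\pi^\varepsilon\widetilde Q=-\varepsilon\pi^\varepsilon\widehat Q$ gives $\pi^\varepsilon(I-\Pi)=O(\varepsilon)$. Then $\pi^\varepsilon\widehat Q\Pi=0$ gives $\pi^\varepsilon\Pi\widehat Q\Pi=O(\varepsilon)$. Hence $\pi^\varepsilon=\pi+O(\varepsilon)$ and $E\widetilde\theta(0)=O(\varepsilon)$.

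Work with complex functions on $\mathcal M$ modulo constants. For centered $f$, put $g=(\mathrm i\omega-Q^\varepsilon)^{-1}f$. The spectral density of $f(\alpha^\varepsilon(\cdot))$ is

$$2\operatorname{Re}\langle g,f\rangle_{\pi^\varepsilon}=\sum_{p,q}\pi^\varepsilon_pQ^\varepsilon_{pq}|g(q)-g(p)|^2=:\mathcal D^\varepsilon(g).$$

The same formula holds for $\overline\alpha$, and for $\widetilde\alpha$ on $\ker\Pi$, with corresponding forms $\overline{\mathcal D}$ and $\widetilde{\mathcal D}$. On these two spaces, the forms are positive definite and the generators have no spectrum on the imaginary axis. Each resolvent therefore scales norms by a factor comparable to $(1+|\omega|)^{-1}$, and is asymptotic to $(\mathrm i\omega)^{-1}I$. This proves (6) and the two limits.

Write $\overline g=\Pi g$ and $\widetilde g=g-\overline g$, and similarly for $f$. Put $|g|_\varepsilon^2=\overline{\mathcal D}(\overline g)+\varepsilon^{-1}\widetilde{\mathcal D}(\widetilde g)$. Since $|\widetilde g|\le K\sqrt\varepsilon|g|_\varepsilon$, expansion gives $\mathcal D^\varepsilon(g)=(1+O(\sqrt\varepsilon))|g|_\varepsilon^2$. The resolvent equation reads

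$$(\mathrm i\omega-\overline Q)\overline g=\overline f+\Pi\widehat Q\widetilde g,\qquad (\mathrm i\omega-\widetilde Q/\varepsilon)\widetilde g=\widetilde f+(I-\Pi)\widehat Qg.$$

Let $g_0$ solve these equations with the two last terms omitted. Uniformly in $\omega$, we have $|\overline g-\overline g_0|\le K|\widetilde g|$ and $|\widetilde g-\widetilde g_0|\le K\varepsilon|g|$. Thus $|g-g_0|_\varepsilon\le K\sqrt\varepsilon|g|_\varepsilon$, and $\mathcal D^\varepsilon(g)=(1+O(\sqrt\varepsilon))|g_0|_\varepsilon^2$.

Apply this to $f=v'\overline\vartheta+w'\widetilde\vartheta$ with $v,w\in\mathbb C^r$. The joint spectral density of $(\overline\theta,\widetilde\theta)$ then lies, as a Hermitian form, between the two matrices

$$(1\pm K\sqrt\varepsilon)\operatorname{diag}\big(\overline S(\omega),\ \varepsilon\widetilde S(\varepsilon\omega)\big).\tag{20}$$

Now condition on $\varphi$. By (3) and (19), $\Theta(0)-\theta(0)$ has mean zero and transfer function $(-\mathrm i\omega\widehat X,-\mathrm i\omega\widehat X)$ from $(\overline\theta,\widetilde\theta)$. Likewise, $\Theta(0)-\overline\theta(0)$ has mean $E\widetilde\theta(0)$ and transfer function $(-\mathrm i\omega\widehat X,\widehat k)$. Hence (20) gives (7). □

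**Proof of Theorem 3.3:** For a random square-integrable function $f$, put

$$N_\delta(f)=\frac1{2\pi}E\int\frac{\delta\omega^2}{1+\delta^2\omega^2}|\widehat f|^2d\omega,\qquad M_\delta(f)=E\int_{\mathbb R}|f(s+\delta)-f(s)|^2ds.$$

Plancherel's theorem and the inequalities

$$c|e^{\mathrm ix}-1|^2\le\frac{x^2}{1+x^2}\le K\int_0^1|e^{\mathrm ixu}-1|^2du\tag{21}$$

give

$$cM_\delta(f)\le\delta N_\delta(f)\le K\sup_{0<u\le\delta}M_u(f),\qquad \delta N_\delta(f)\le E\int|f|^2ds.\tag{22}$$

By (6), $L\asymp N_1(X\overline J^{1/2})$ and $F\asymp N_\varepsilon(X\widetilde J^{1/2})$.

*Step 1: Increments of $X$.* Let $s\ge0$, $t=-s$, and $0<\delta\le1$. Then

$$X(s+\delta)-X(s)=X(s)\,[n(t)n'(t)+P(t)]\,[\Phi(t,t-\delta)-I].$$

By (19), the part containing $n(t)n'(t)$ has squared integral at most $Kh$. For the other part, (13) shows that $P(t)[\Phi(t,t-\delta)-I]$ differs from $D(t,t-\delta)$ by at most $K(h^H+\delta^H)$ in $L^4$. Since $D$ and $X$ are bounded, $\|D(t,t-\delta)\|_3^2\le Kd(\delta)^{4/3}$ and $\|X(s)\|_6^2\le Ke^{-c\lambda s}$. Hölder's inequality yields

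$$E\int_0^\infty|X(s+\delta)-X(s)|^2ds\le K\Big(h+\frac{\delta^{2H}+d(\delta)^{4/3}}\lambda\Big).\tag{23}$$

*Step 2: Upper bounds.* By (4), (19), and (22),

$$L\le K/\lambda,\qquad F\le K/(\varepsilon\lambda),\qquad G\le K\mu\varepsilon.$$

The identity $\widehat k+\mathrm i\omega\widehat X=I$ and the triangle inequality give $|\sqrt F-\sqrt G|\le K$. In particular, $F,G\le K$ if $\mu\varepsilon\le1$.

If $\mu\varepsilon\ge1$ and $H\ne1/2$, then (16), (22), (23), and $d^{4/3}\le Kd$ give

$$F\le\frac K\varepsilon\Big(\varepsilon+h+\frac{\varepsilon^{2H}}\lambda\Big)\le K\big(1+(\mu\varepsilon)^{2H-1}\big)\le K(1+1/\lambda).$$

The same final bound follows for $G$. At $H=1/2$, (16) contributes a factor $1+\log\mu$. With (7), these estimates prove the upper bounds.

*Step 3: Lower bounds for $L$ and $F$.* If $a$ is in the range of $\overline J$, then $\overline J\ge caa'$, and the same holds for $\widetilde J$. Since $X$ vanishes at negative times, $M_\delta(Xa)\ge E\int_0^\delta|Xa|^2ds$. Thus (5) and (22) give

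$$L\ge c\min\{1,1/\lambda\},\qquad F\ge c\min\{1,1/(\varepsilon\lambda)\}.\tag{24}$$

This gives $L\ge c/\lambda$ if $H\le1/2$, and also on any bounded range of $\mu\ge1$.

For $H>1/2$, take $a$ and $\tau$ from A3). Irreducibility of $\overline Q$ places $a$ in the range of $\overline J$. Use (18) with $3\gamma=\big\||P(\tau)a|-|P(0)a|\big\|_2$. For large $\mu$, we get $\|X(s+\tau)a-X(s)a\|_2\ge\gamma$ whenever $s,s+\tau\in I_\mu$. These $s$ fill an interval of length at least $c/\lambda$. Since $N_1\asymp N_\tau$, we obtain $L\ge cM_\tau(Xa)\ge c/\lambda$.

*Step 4: Lower bound for $G$.* Take $a\ne0$ in the range of $\widetilde J$, and put

$$q(\delta)=E\int\frac{|\widehat ka|^2}{1+\delta^2\omega^2}\,d\omega.$$

Then $G\ge c\varepsilon q(\varepsilon)$. By (21) and Plancherel's theorem,

$$\delta q(\delta)\ge\frac c\delta E\int_{\mathbb R}\Big|\int_{s-\delta}^sk(u)a\,du\Big|^2ds\ge\frac c\delta\int_{\delta/2}^\delta E|a-X(s)a|^2ds.$$

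Since $X(s)$ is a contraction,

$$|a-X(s)a|\ge|a|-|P(-s)a|-|a|\,|X(s)n(-s)|.$$

Also $E(|a|-|Pa|)>0$, because $E(a'\varphi(0))^2>0$. By (14), there are $s_2,\mu_1$ such that $\delta q(\delta)\ge c$ for $\delta\ge s_2h$ and $\mu\ge\mu_1$. The function $q$ is nonincreasing, so $G\ge c\min\{1,\mu\varepsilon\}$ for $\mu\ge\mu_1$. For $1\le\mu\le\mu_1$, the bound $L\ge c$ already suffices for (9). □

**Proof of Corollary 3.4:** If $\mu\le1$, then $|X(s)a|\ge|a|/2$ for $0\le s\le1/(2\kappa_1^2)$, so $L\ge c$ by (22). This and (24) prove the first assertion without A3). The other assertions follow from the same bound for $\mu\le1$, together with (8) and (9). □

**Proof of Theorem 4.1:** For a path $b$ and $\beta>0$, define

$$\eta(u)=b(u)-\beta\int_0^ue^{-\beta(u-v)}b(v)\,dv,\qquad A_T(b,\beta)=\int_0^T[b(u)-b(T)]\,\eta'(u)\,du.$$

*Step 1: A Gaussian limit.* We claim that, uniformly for $\beta\in[\kappa_0^2,\kappa_1^2]$,

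$$T^{-1}A_T(W,\beta)\to H\Gamma(2H)\beta^{-2H}I\quad\text{in }L^1\text{ as }T\to\infty.\tag{25}$$

By self-similarity, $A_T(W,\beta)$ has the law of $\beta^{-1-2H}A_{\beta T}(W,1)$. So take $\beta=1$.

Let $\zeta(u)=\int_{-\infty}^ue^{-(u-v)}dW(v)$ be the fractional Ornstein–Uhlenbeck process [14]. Its components are independent, stationary, ergodic Gaussian processes with spectral density

$$\Gamma(2H+1)\sin(\pi H)\,\frac{|\omega|^{1-2H}}{1+\omega^2}.$$

This density is bounded, and integrating it gives the variance $H\Gamma(2H)$. Since $\eta(u)=\zeta(u)-e^{-u}\zeta(0)$, replacing $\eta$ by $\zeta$ changes $A_T$ by $O(T^H)$ in $L^1$.

For $i\ne j$, condition on $W_i$. The $(i,j)$ entry then has mean zero and variance at most $K\int_0^T(W_i(u)-W_i(T))^2du$. It is therefore $O(T^{1/2+H})=o(T)$ in $L^2$.

For a diagonal entry, note that $w=W_i-\zeta_i$ satisfies $\dot w=\zeta_i$. The entry equals

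$$\int_0^T\zeta_i^2\,du+\tfrac12\big[(w(u)-W_i(T))^2\big]_{u=0}^{u=T}.$$

The last term is $O(T^{2H})$ in $L^1$. The ergodic theorem now proves (25).

*Step 2: One block.* Fix $T\ge1$, put $\beta=|\varphi(0)|^2$, and let $\rho(u)=\varphi'(hu)\Phi(hu,0)P$. Then

$$\rho(u)=h^Hb_h'(u)P-\int_0^u\varphi'(hu)\varphi(hv)\rho(v)\,dv.$$

By A1) and (13), replacing $\varphi'(hu)\varphi(hv)$ by $\beta$ changes the right side by $O(h^{2H})$ in $L^2$, uniformly on $[0,T]$. Solving the resulting equation gives $\rho(u)=h^H\eta'(u)P+O(h^{2H})$, where $\eta$ is formed from $b_h$. Substitution in (17) yields

$$h^{-2H}D(Th,0)=-PA_T(b_h,\beta)P+o(1)\quad\text{in }L^1.$$

We have $\|b_h(u)-b_h(v)\|_4\le K|u-v|^H$ for all $h$. Hence $A_T(b_h,\beta)$ is bounded in $L^2$ and is approximated there by Riemann sums, uniformly in $h$. By A4), it converges in law to $\sigma(0)A_T(W,\beta)\sigma'(0)$, jointly with $(\varphi(0),\sigma(0))$. Uniform integrability, (25), and $\lambda Th=Th^{2H}$ give

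$$\limsup_{h\to0}\frac{E\big|\Psi(Th,0)-P(Th)e^{-\lambda ThB}P\big|}{Th^{2H}}\le\chi(T),\tag{26}$$

where $\chi(T)\to0$ as $T\to\infty$.

*Step 3: Joining the blocks.* Fix $s>0$. Constants in this step may depend on $s$, but not on $T$. On $[0,s/\lambda]$, define

$$\Psi_0(t,u)=P(t)e^{-\lambda(t-u)B}P(u),\qquad \Delta(t,u)=E|\Psi(t,u)-\Psi_0(t,u)|.$$

For $u\le v\le t$,

$$\Psi_0(t,u)-\Psi_0(t,v)\Psi_0(v,u)=P(t)e^{-\lambda(t-v)B}n(v)\,n'(v)e^{-\lambda(v-u)B}P(u).$$

Because $Bn(0)=0$,

$$|P(t)e^{-\lambda(t-v)B}n(v)|\le|n(t)-n(v)|+K\lambda(t-v)|n(v)-n(0)|.$$

The other factor obeys the analogous bound, and $\|n(v)-n(0)\|_2\le K\lambda^{-H}$. Both $\Psi$ and $\Psi_0$ are contractions. Using (15), we obtain, for $t-u\ge h$,

$$\Delta(t,u)\le\Delta(t,v)+\Delta(v,u)+K\big[(t-u)^{2H}+\lambda^{2-2H}(t-u)^2\big].\tag{27}$$

Put $\delta=Th$ and $m=\lfloor s/(\lambda\delta)\rfloor$. The process $B(\cdot)$ is bounded, measurable, and stationary, so it is continuous in $L^1$. Since $s/\lambda\to0$, stationarity and (26) give

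$$\Delta((j+1)\delta,j\delta)\le\lambda\delta\,(\chi(T)+o(1))$$

uniformly for $0\le j<m$. These terms sum to at most $s\chi(T)+o(1)$.

Split the $m$ blocks into two consecutive parts whose sizes differ by at most one, and repeat. Splitting occurs at depth $j$ only if $2^j<m$. At that depth there are at most $2^j$ intervals, each of length at most $2m2^{-j}\delta$. Since $2H<1$, the remainders in (27) sum to at most

$$K\big(m\delta^{2H}+\lambda^{2-2H}m^2\delta^2\big)\le K\big(T^{2H-1}+\lambda^{-2H}\big).$$

The final incomplete block contributes $o(1)$, by (16) and one more use of (27). Let $\mu\to\infty$ and then $T\to\infty$. We conclude that $\Delta(s/\lambda,0)\to0$.

*Step 4: Conclusion.* By (14), $\Phi(s/\lambda,0)-\Psi(s/\lambda,0)\to0$ in $L^2$. Stationarity, boundedness, and the $L^1$ continuity of $B(\cdot)$ and $P(\cdot)$ then give $X(s/\lambda)\to e^{-sB}P$ in $L^2$ for each $s>0$. By (4), $E|e^{-sB}P|^2\le Ke^{-cs}$ for all $s$. This forces $B\ge(c/2)P$ almost surely. Dominated convergence proves (10). □

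**Proof of Theorem 4.2:** Put $X_0(s)=e^{-\lambda sB}P$ for $s\ge0$, extend it by zero, and let $Z=X-X_0$. The difference $\Theta(0)-\Theta^\circ$ has transfer function $-\mathrm i\omega\widehat Z$ from $\theta$. By (10), (20), and (22),

$$E|\Theta(0)-\Theta^\circ|^2\le K[N_1(Z)+N_\varepsilon(Z)]=o(1/(\varepsilon\lambda)).$$

By (8), this is $o(R)$ if $\varepsilon\lambda$ stays away from zero. Passing to subsequences, it remains to show that $N_1(Z)+N_\varepsilon(Z)\to0$ when $\mu\varepsilon\to\infty$ and $\varepsilon\lambda\to0$.

The first term is $o(1/\lambda)$. By (14) and (16), for $0\le s\le1$,

$$\|Z(s)\|_2\le K(\lambda s+s^H+h^H+e^{-c\mu s}).$$

Hence $E\int_0^\varepsilon|Z|^2ds=o(\varepsilon)$. Also $\int_0^\infty|X_0(s+u)-X_0(s)|^2ds\le K\lambda u^2$. Therefore (16), (22), and (23) give

$$N_\varepsilon(Z)\le o(1)+K\big[(\mu\varepsilon)^{-1}+(\mu\varepsilon)^{2H-1}+(\varepsilon\lambda)^{1/3}+\varepsilon\lambda\big]\to0.$$

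This proves the main assertion.

The quantity $\Theta^\circ-\overline\theta(0)-nn'\widetilde\theta(0)$ has conditional mean $O(\varepsilon)$. Its transfer function from $\overline\theta$ is $-\mathrm i\omega\widehat X_0$, and its kernel from $\widetilde\theta$ is $\lambda Be^{-\lambda sB}$. By (20), its mean square is at most $K(1/\lambda+\varepsilon\lambda+\varepsilon^2)$. Since $R\le K$, this proves the first listed assertion.

Finally, put $Y_\mu(s)=X(s/\lambda)$. A change of variable gives

$$\varepsilon\lambda F=\frac1{2\pi}E\int\operatorname{tr}\big(\widehat Y_\mu(u)\,(\varepsilon\lambda u)^2\widetilde S(\varepsilon\lambda u)\,\widehat Y_\mu^*(u)\big)\,du.$$

If $\varepsilon\lambda\to\infty$, the middle matrix is bounded and tends to $\widetilde J$ for $u\ne0$. By (10) and Plancherel's theorem,

$$\varepsilon\lambda F\to E\int_0^\infty\operatorname{tr}\big(e^{-sB}P\widetilde JPe^{-sB}\big)\,ds=C_0.\tag{28}$$

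This limit is positive by (24). Since $L=O(1/\lambda)=o(F)$ when $\varepsilon\to0$, (7) proves the second listed assertion. □

**Proof of Theorem 4.3:** The argument for (28), applied to $\overline S$, gives $\lambda L\to C_1>0$. It remains to evaluate $G$.

*Step 1: Replacing $\widetilde S(\varepsilon\omega)$ by $\Sigma$.* For $s\ge0$,

$$|k(s+u)-k(s)|\le K\mu|X(s+u)-X(s)|+K\mu|X(s)|\,|\psi(s+u)-\psi(s)|.$$

Use $\dot X=-k$ and (19) for the first term, and use (4), A1), and Hölder's inequality for the second. Add $\int_0^u|k|^2ds\le K\mu^2u$. For $0<u\le h$, we obtain

$$M_u(k)\le K\big(\mu^3u^2+\mu^2u^{2H}/\lambda+\mu^2u\big)\le K\mu(\mu u)^{2H}.$$

The function $\widetilde S$ is bounded and smooth, so $|\widetilde S(x)-\Sigma|\le K|x|/\sqrt{1+x^2}$. By the Cauchy–Schwarz inequality and (22),

$$\Big|G-\varepsilon E\int_0^\infty\operatorname{tr}(k\Sigma k')\,ds\Big|\le K\varepsilon\sqrt\mu\,\sqrt{\varepsilon N_\varepsilon(k)}\le K(\mu\varepsilon)^{1+H}.$$

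*Step 2: Freezing the regressor.* We have $\operatorname{tr}(k\Sigma k')=\mu^2|X\psi|^2\,\psi'\Sigma\psi$. If the last factor is replaced by its value at zero, (19) shows that the expected integral becomes exactly $\mu C_2$.

After division by $\mu$, the error in this replacement is at most

$$K\mu\,E\int_0^\infty|X(s)\psi(s)|^2\,|\psi(s)-\psi(0)|\,ds.$$

The part over $s\ge T/\lambda$ is at most $KE|X(T/\lambda)|^2\le Ke^{-cT}$. By (14), the rest is at most

$$K\mu\int_0^{T/\lambda}(h^{2H}+e^{-c\mu s})s^H\,ds\le K(T^{1+H}\lambda^{-H}+h^H).$$

Let $\mu\to\infty$ and then $T\to\infty$. We obtain $G/(\mu\varepsilon)\to C_2$, which is positive by (6) and A2). With (7), this proves (11).

By Corollary 3.4, every asymptotically optimal sequence of step sizes satisfies $\mu\to\infty$ and $\mu\varepsilon\to0$. Minimizing the right side of (11) gives the remaining assertions. □
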